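# M-Convex Function Minimization with Nearly Linear Query Cost per Bit of Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned predictions can accelerate discrete optimization. For an M-convex function of $n$ integer variables with a known domain, Oki and Sakaue (2023) showed that $O(n^2\eta)$ evaluations suffice when a prediction has $\ell_1$-error $\eta$. We show that each *bit* of error costs only a nearly linear number of evaluations, made in polylogarithmically many parallel rounds, until the error is $O(n\log n)$. This yields an always-correct algorithm that finds a minimizer with $O(n^2+n\log^4 n\log\eta)$ expected evaluations. For such algorithms the first term is necessary even with a perfect prediction, and the second is optimal up to the factor $\log^4 n$ in the comparison model. With real variables the quadratic term disappears: nearly linearly many function values suffice for high accuracy, whereas general convex functions require nearly quadratically many. The same method solves linear systems in inverse M-matrices, symmetric or not, in nearly quadratic time.

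## 1 Introduction

Warm-starts with predictions use solutions of past instances to solve a new instance faster. The approach began with weighted matching [DIL+21] and was extended to L-convex function minimization [SO22]. Oki and Sakaue [OS23] brought it to *M-convex function minimization*, which includes resource allocation, valuated matroid optimization, and demand computation for gross substitutes valuations. They project a prediction $\hat x$ onto the feasible region and run the greedy algorithm. For a general M-convex function, every unit of the error $\eta=\|x^*-\hat x\|_1$ then costs $O(n^2)$ evaluations. Scaling algorithms [Shi04, Tam05] instead pay $O(n^3)$ evaluations for every bit of the diameter of the domain.

This paper asks what prediction error really costs. A counting argument gives a lower bound of about $n$ comparisons per bit, already for separable objectives. General M-convex functions look much harder, because every point has about $n^2$ exchange directions and only one of them may be improving. We show that the counting bound is nevertheless correct up to a polylogarithmic factor. A quadratic cost has to be paid only once, to identify the exact integer minimizer.

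**Table 1.** Numbers of function evaluations. Our bounds hold in expectation, and the last two rows allow a constant failure probability. $L$ bounds the $\ell_\infty$-size of the feasible region. Throughout, $\log\eta$ stands for $\log(2+\eta)$.

| Problem | Our results | Published bounds |
|---|---|---|
| Integer variables, exact | $O(n^2+n\log^4n\log\eta)$ | $O(n^2(1+\eta))$ [OS23]; $O(n^3\log\frac Ln)$ [Shi04, Tam05] |
| Integer variables, $\ell_1$-error $O(n\log n)$ | $O(n\log^4n\log\eta)$ | as above |
| Real variables, accuracy $\varepsilon$ | $O(n\log^4n\log\frac{nL}{\varepsilon})$ | $\tilde O(n^2)$ [LSV18] |

### 1.1 Our contribution

We work in the model of [OS23]: the objective is a black box, and its domain is described by a submodular function.

Section 3 reduces the error from an unknown $\eta$ to $O(n\log n)$ in $O(\log^4n\log\eta)$ rounds of $O(n)$ evaluations (Theorem 3.2), and then finds an exact minimizer (Theorem 3.3). Without a prediction, the total is $O(n^2+n\log^4n\log L)$. Section 6 proves that certifying a perfect prediction takes $\Omega(n^2)$ evaluations. Thus, for every $\eta\le2^{n/\log^4n}$, the zero-error query complexity is $\Theta(n^2)$: *finding a minimizer costs only a constant factor more than checking one*.

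Section 4 contains the main technique, a divide-and-conquer method for nonseparable objectives. At any feasible point $y$, we find with $n$ evaluations a set $S$ of half the variables whose *excess* $y(S)-x^*(S)$ is nonnegative. If we optimize $S$ and its complement independently, the combined solution has error exactly twice the excess. A small excess therefore lets us split the problem. A large excess gives a deep separating hyperplane, which lets a multiplicative-weights step make progress. We cannot observe the excess, but splitting at a random time works.

Section 5 treats real variables. We minimize Lipschitz M-convex functions with nearly linearly many values in polylogarithmically many rounds (Theorem 5.2). We also solve linear systems in arbitrary inverse M-matrices with $\tilde O(n^2)$ arithmetic operations (Theorem 5.3).

### 1.2 Related work

Shioura [Shi98] gave the first polynomial algorithm for M-convex function minimization. The best published bounds we know are those in Table 1 and $O\big((n^3+n^2\log\frac Ln)\log\frac Ln/\log n\big)$ [Shi04]. The scaling algorithms need only one feasible point, whereas we, like [OS23], use a description of the domain. Steepest descent is analyzed in [MS21, OSh25].

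For general Lipschitz convex functions on a ball, inverse-polynomial accuracy requires $\tilde\Omega(n^2)$ exact values [Ker26], even with randomization [ZZQL26], and polynomially many rounds [BJL+19]. Jambulapati, Shiragur, and Sidford [JSS18] solve systems in inverse *symmetric* M-matrices in $\tilde O(n^2)$ time by recovering a spectral approximation. This is a quadratic special case of our problem and the closest precedent for our query bounds.

Several ingredients have classical antecedents. For separable objectives, splitting along tight sets is the decomposition algorithm [Fuj05, Gro91]. Lemma 4.1 is a comparative-statics statement in the spirit of [CL21], and property (E) below is a form of quasi M-convexity [MS03]. Our potential is a piecewise-linear analogue of the Bregman divergence used for signed multiplicative weights [GHS20]. Its update resembles the push–relabel method [GT88].

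## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $h=\lceil\log_2n\rceil$. We write $e_i$ for the $i$th unit vector, $x(S)=\sum_{i\in S}x_i$, and $t^+=\max\{t,0\}$. A *box* is a set defined by integer bounds on the coordinates. A *round* is a batch of $O(n)$ evaluations that can be made in parallel.

### 2.1 M-convexity and the greedy algorithm

A function $f:\mathbb Z^N\to\mathbb R\cup\{+\infty\}$ with nonempty $\operatorname{dom}f=\{x:f(x)<+\infty\}$ is *M-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
$$f(x)+f(y)\ge f(x-e_i+e_j)+f(y+e_i-e_j).\tag{1}$$
Its domain consists of the integer points of an integral base polyhedron $\{x: x(X)\le\rho(X)\ (X\subseteq N),\ x(N)=\rho(N)\}$, where $\rho$ is submodular. Adding a separable convex function preserves M-convexity, as does restriction to a box that meets the domain [Mur03, Chapters 4 and 6].

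We assume that $\rho$ is given and that $f$ has a minimizer. Let $\eta$ be the $\ell_1$-distance from the prediction $\hat x\in\mathbb R^N$ to the nearest minimizer. Rounding $\hat x$ and projecting it onto $\operatorname{dom}f$ gives a point $x^\circ$ within distance $4\eta$ of that minimizer [OS23, proof of Theorem 3.1]. Operations involving only the domain need no evaluations of $f$. Appendix A bounds their running time.

We break ties by comparing $(f(x),\|x-x^\circ\|_1,x_1,\dots,x_n)$ lexicographically. On any bounded box this amounts to adding a small separable convex function to $f$. We may therefore treat the values of $f$ on its domain as distinct. The resulting minimizer $x^*$ satisfies $\|x^*-x^\circ\|_1\le4\eta$.

An *exchange* is a pair $(i,j)$ with $i\ne j$. It is *improving* at $x$ if $f(x-e_i+e_j)<f(x)$. Since values are distinct, (1) implies:

> **(E)** If $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is $j$ with $x_j<y_j$ such that $(i,j)$ is improving at $x$ or $(j,i)$ is improving at $y$.

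Both exchanges in (E) stay within every box containing $x$ and $y$.

Let $Q$ be $\operatorname{dom}f$ or its nonempty intersection with a box. An exchange $(i,j)$ is *feasible* at $x\in Q$ if $x-e_i+e_j\in Q$. We call $x$ *stationary* in $Q$ if no feasible exchange is improving. By (E), the minimizer over $Q$ is the only stationary point. We use two standard facts [Fuj05, Mur03].

- **(F1)** If $(i,j)$ and $(j,k)$ are feasible at $x$ and $i\ne k$, then so is $(i,k)$.
- **(F2)** If no feasible exchange $(i,j)$ at $x$ has $i\in A$ and $j\notin A$, then $x(A)=\min_{y\in Q}y(A)$.

We also need a variant of the greedy algorithm (compare [MS21]).

**Proposition 2.1.** *Suppose that $Q$ is finite and only $m$ coordinates vary in it. From $x\in Q$, we can find the minimizer $z$ over $Q$ with $O(m^2+m\|x-z\|_1)$ evaluations.*

*Proof.* Restrict $f$ to $Q$. The minimizer cut theorem [Shi98; Mur03, Theorem 6.28] states the following. If $i$ minimizes $f(x-e_i+e_j)$ for fixed $j$, then $z_i\le(x-e_i+e_j)_i$. If $j$ minimizes it for fixed $i$, then $z_j\ge(x-e_i+e_j)_j$. Here $i=j$ is allowed.

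Pick an unmarked varying coordinate $j$ and find the best $i$. If $i=j$, then $z_j\le x_j$, and we mark $j$. Otherwise $z_i<x_i$. In this case the best $j'$ for $i$ differs from $i$, so $z_{j'}>x_{j'}$, and we move to $x-e_i+e_{j'}$. A move reduces $\|x-z\|_1$ by two and preserves the inequalities of marked coordinates. When all are marked, $z\le x$ and hence $z=x$. Each iteration takes at most $2m$ evaluations. ∎

## 3 Warm-start framework with logarithmic dependence on the error

Our framework rests on a procedure that approximately minimizes $f$ in a box. We construct it in Section 4.

**Theorem 3.1.** *Let $c\in\operatorname{dom}f$, let $\Lambda\ge\delta\ge1$ be integers, and let $\alpha\in(0,1]$. Let $z$ be the minimizer over $Q=\{x\in\operatorname{dom}f:\|x-c\|_\infty\le\Lambda\}$, and put $d=\|z-c\|_1$ and $\lambda=\lceil\log_2(\Lambda/\delta)\rceil+2$. A randomized procedure $\mathrm{Split}(c,\Lambda,\delta,\alpha)$ uses $O(h^2\lambda^2/\alpha^2)$ rounds in expectation and returns $x'\in Q$ with*
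$$\mathbb E\|x'-z\|_1\le4\alpha d+16hn\delta.$$
*With $O(n^2\delta+n\alpha d)$ further evaluations in expectation, it also finds $z$.*

Since $\eta$ is unknown and individual calls may fail, Algorithm 1 maintains an estimate $s$ of the error and corrects it using the distance just moved. Let $\kappa=2^{11}hn$.

> **Algorithm 1** (error reduction)
>
> 1. Set $x\gets x^\circ$ and $s\gets\kappa$.
> 2. Repeat $J$ times:
>    - $x'\gets\mathrm{Split}(x,\ 2^{13}n^2s,\ s/\kappa,\ 2^{-9})$;
>    - $s\gets\kappa\big\lceil(s+\|x'-x\|_1)/(16\kappa)\big\rceil$ and $x\gets x'$.
> 3. Return $x$.

**Theorem 3.2.** *Algorithm 1 uses $O(J\log^4n)$ rounds in expectation. If $J\ge\log_2(1+\|x^\circ-x^*\|_1/\kappa)$, and in particular if $J\ge\log_2(1+\eta)$, its output satisfies $\|x-x^*\|_1\le36\kappa=O(n\log n)$ with probability at least $3/4$.*

*Proof.* Every call has $\lambda=O(\log n)$, which gives the first claim. For the second, let $D=\|x-x^*\|_1$ and $\Theta=(D+s)/\sqrt s$. Consider one iteration, conditioned on the past, and denote the new values by primes. Put $r=\|x'-x\|_1$ and $\Lambda=2^{13}n^2s$. Theorem 3.1 gives
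$$\mathbb E\|x'-z\|_1\le(d+s)/128.\tag{2}$$
Since $\max\{\kappa,(s+r)/16\}\le s'\le(s+r)/16+\kappa$, we have
$$\Theta'\le Y+\sqrt\kappa,\qquad\text{where}\quad Y=\frac{4D'+(s+r)/4}{\sqrt{s+r}}.$$
We claim that $\mathbb EY\le\Theta/2$.

If $z=x^*$, then $d=D$ and $r\le D+D'$. Hence (2) gives $\mathbb EY\le(\frac14+\frac{4.25}{128})\Theta\le\Theta/2$.

Suppose that $z\ne x^*$. Then $x^*\notin Q$, so $D>\Lambda$. Also $d\ge\Lambda$, since otherwise $z$ would be stationary in $\operatorname{dom}f$. We have $D'\le D+r$ and $r\le n\Lambda\le nD$. There are two possibilities.

- If $r\ge\Lambda/2$, the numerator of $Y$ is at most $7n(D+s)$ and the denominator is at least $64n\sqrt s$. Thus $Y\le\Theta/4$.
- If $r<\Lambda/2$, then $r\le D/2$ and $Y\le8\Theta$. This event implies $\|x'-z\|_1>d/2$. Since $s\le d$, (2) and Markov's inequality bound its probability by $1/32$.

This proves the claim. After $J$ iterations,
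$$\mathbb E\Theta\le2^{-J}\big(\|x^\circ-x^*\|_1+\kappa\big)/\sqrt\kappa+2\sqrt\kappa\le3\sqrt\kappa.$$
As $\Theta\ge2\sqrt D$, Markov's inequality gives $\Pr[D>36\kappa]\le1/4$. ∎

### 3.1 Query complexity bound for exact minimization

**Theorem 3.3.** *Given a prediction of unknown error $\eta$, we can find a minimizer of $f$ with*
$$O(n^2+n\log^4n\log\eta)$$
*evaluations in expectation. The output is always correct. Function values are used only in comparisons, whose number obeys the same bound.*

*Proof.* Let $J_0=\lceil n/h^4\rceil$. For $t=0,1,\dots$, make the following independent attempt. Run Algorithm 1 with $J=2^tJ_0$ to obtain $x$. Run $\mathrm{Split}(x,36\kappa,1,1/h)$ until it finds $z$, aborting after $Cn^2$ evaluations for a constant $C$. Test with $n^2$ evaluations whether $z$ is stationary in $\operatorname{dom}f$, and return it if so.

If $\|x-x^*\|_1\le36\kappa$, then $z=x^*$ and $\alpha d=O(n)$. The last call then needs $O(nh^6+n^2)=O(n^2)$ evaluations in expectation. For a suitable $C$, it aborts with probability at most $1/9$.

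Let $t^*$ be the first $t$ with $2^tJ_0\ge\log_2(1+\eta)$. Every attempt from $t^*$ on succeeds with probability at least $\frac34\cdot\frac89=\frac23$. Attempt $t$ has expected cost $O(2^tn^2)$, so the expected total is $O(2^{t^*}n^2)=O(n^2+nh^4\log\eta)$. Values enter only through minimum finding and median selection, which take linearly many comparisons. ∎

The quadratic term disappears if we may query fractional points. Let $\bar f$ be the convex closure of $f$.

**Corollary 3.4.** *If $f$ has a unique minimizer and an upper bound $\eta$ on the error is known, then $O(n\log^4n\log\eta)$ expected evaluations of $\bar f$ find it with probability at least $3/4$.*

*Proof.* Let $K=73\kappa$. The $K$-fold integer infimal convolution of $f$ is M-convex, so it agrees on $\mathbb Z^N$ with its convex closure [Mur03, Theorems 6.13 and 6.42]. Conjugates add under convolution, so this closure is $K\bar f(\cdot/K)$. Its unique minimizer is $Kx^*$. Run Algorithm 1 on it from $Kx^\circ$, divide the output by $K$, and round. ∎

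## 4 Divide and conquer along heavy sets

This section proves Theorem 3.1. After a translation we have $c=0$.

A subproblem consists of a *block* $U\subseteq N$ and a point $y\in Q$. Its feasible region is the slice
$$Q_U=\{x\in Q:x_i=y_i\ \text{for all } i\notin U\},$$
and its *target* $z^U$ is the stationary point of $Q_U$. We call $S\subseteq U$ *heavy* at $y$ if no exchange $(i,j)$ with $i\in U\setminus S$ and $j\in S$ is both feasible in $Q_U$ and improving at $y$. The *excess* of $S$ is $\sigma=y(S)-z^U(S)$.

Section 4.1 shows that splitting along a heavy set costs exactly twice its excess. Section 4.2 finds a balanced heavy set, and Section 4.3 turns a large excess into progress. Section 4.4 combines them.

### 4.1 Splitting a subproblem

**Lemma 4.1.** *Let $S$ be heavy at $y$, let $\bar S=U\setminus S$, and let $z^S$ and $z^{\bar S}$ be the targets of the two slices through $y$. Then $z^S_i\ge z^U_i$ for $i\in S$, and $z^{\bar S}_i\le z^U_i$ for $i\in\bar S$. Consequently,*
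$$\sum_{i\in S}|z^S_i-z^U_i|=\sum_{i\in\bar S}|z^{\bar S}_i-z^U_i|=\sigma\ge0.$$

*Proof.* Let $u$ be the stationary point of $P=\{x\in Q_U:x_i\le y_i\ (i\in\bar S)\}$.

Suppose that $u_i<y_i$ for some $i\in\bar S$. Apply (E) to $y$, $u$, and $i$. The resulting $j$ satisfies $y_j<u_j$, so $j\in S$. The exchange $(i,j)$ is not improving at $y$ because $S$ is heavy. The exchange $(j,i)$ at $u$ respects the bounds defining $P$, so it is not improving either. This contradicts (E). Hence $u\in Q_S\subseteq P$, and therefore $u=z^S$.

Suppose next that $z^U_j>u_j$ for some $j\in S$. Apply (E) to $z^U$, $u$, and $j$ to obtain $i$. The exchange $(j,i)$ at $z^U$ respects the bounds defining $Q_U$. The exchange $(i,j)$ at $u$ respects those defining $P$, since it raises only a coordinate in $S$. Neither is improving, which again contradicts (E). Thus $z^S\ge z^U$ on $S$.

The claim for $\bar S$ follows in the same way from the stationary point $u'$ of $\{x\in Q_U:x_j\ge y_j\ (j\in S)\}$. Apply (E) first to $u'$ and $y$ at any $j\in S$ with $u'_j>y_j$, and then to $u'$ and $z^U$ at any $i\in\bar S$ with $u'_i>z^U_i$.

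The identities follow from $z^S(S)=y(S)$, $z^{\bar S}(\bar S)=y(\bar S)$, and $z^U(U)=y(U)$. ∎

### 4.2 Finding a balanced heavy set

**Lemma 4.2.** *A heavy set of size $\lfloor|U|/2\rfloor$ can be found with at most $|U|$ parallel evaluations and $O(|U|)$ comparisons.*

*Proof.* Form the digraph on $U$ whose arcs are the feasible exchanges at $y$. This uses only the domain. List its strongly connected components so that all arcs between components go forward.

Within a component, fix an element $i_0$ and order the elements $j$ by decreasing $p_j=f(y-e_{i_0}+e_j)$, which is finite by (F1). Let $S$ consist of the first $\lfloor|U|/2\rfloor$ elements of the whole list. We evaluate $p$ only on the component that $S$ cuts, if there is one, and use linear-time selection there.

Let $(i,j)$ be feasible with $i\notin S$ and $j\in S$. Then both lie in that component and $p_j\ge p_i$. We have
$$f(y-e_i+e_j)+p_i\ge f(y)+p_j.$$
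This is an equality if $i=i_0$. Otherwise, apply (1) to $y-e_i+e_j$ and $y-e_{i_0}+e_i$ at coordinate $j$, where the only possible partner is $i$. Hence $(i,j)$ is not improving. ∎

### 4.3 Reducing the excess via push and relabel

Set
$$M=\lceil768h\lambda/\alpha\rceil,\qquad G=M\lambda,\qquad H=3M\lambda,\qquad T=4H/\alpha.$$
Define integer breakpoints by $a_0=0$, $a_{k+1}=a_k+\delta+\lfloor a_k/M\rfloor$ for $0\le k<G$, and $a_{-k}=-a_k$. Since $a_1=\delta$ and $a_{k+1}\ge(1+1/M)a_k$, we have $a_G\ge2^{\lambda-1}\delta>\Lambda$.

Every $i\in U$ carries a *label* $k_i\in\{-G,\dots,G-1\}$ with
$$a_{k_i}\le y_i\le a_{k_i+1}.\tag{3}$$
Given a heavy set $S$, a *step* updates the point and the labels without evaluating $f$.

- **Push.** Let $y'$ minimize $x(S)$ over $\{x\in Q_U:a_{k_i}\le x_i\le a_{k_i+1}\ (i\in U)\}$.
- **Relabel.** Let $A_0=\{i\in S:y'_i>a_{k_i}\}$. Let $A$ consist of $A_0$ and all $j$ such that $(i,j)$ is feasible in $Q_U$ at $y'$ for some $i\in A_0$. Decrease the labels in $S\setminus A$ by one, increase those in $A\setminus S$ by one, and replace $y$ by $y'$.

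In terms of the old labels,
$$y'_i=a_{k_i}\ \ (i\in S\setminus A),\qquad y'_j=a_{k_j+1}\ \ (j\in A\setminus S),\qquad y'(A)\le z^U(A).\tag{4}$$
The first statement holds by definition. If the second failed, an exchange from $A_0$ to $j$ would improve the push. The third follows from (F1) and (F2). The first two show that (3) is preserved. The labels stay in range because $|y'_i|<a_G$. A step changes neither $Q_U$ nor $z^U$.

For real $t$ and a label $k$, define
$$\phi(t,k)=M|t|+\sum_{-G<b\le k}(a_b-t)^++\sum_{k<b<G}(t-a_b)^+.$$
This function is nonnegative and $H$-Lipschitz in $t$. It satisfies $\phi(0,0)=0$ and
$$\phi(t,k+1)-\phi(t,k)=a_{k+1}-t.\tag{5}$$
The *potential* of a subproblem is $\Phi=\sum_{i\in U}\phi(z^U_i,k_i)$. Put $\gamma=32/M^2$, so that $\gamma T\le1/(2h)$.

**Lemma 4.3.** *A step with excess $\sigma$ changes the potential to $\Phi'\le(1+\gamma)\Phi-\sigma+\delta|U|$, provided that $|S|\le|U|/2$.*

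*Proof.* We first show that the width $w=a_{k+1}-a_k$ satisfies, for every real $t$,
$$w\le2\delta+\gamma\,\phi(t,k).\tag{6}$$
By the symmetry $(t,k)\mapsto(-t,-k-1)$, assume $k\ge0$. If $w>2\delta$, then $w\le\delta+a_k/M$ gives $a_k\ge Mw/2$. If moreover $|t|\ge a_k/4$, then $\phi(t,k)\ge M|t|\ge M^2w/8$.

Otherwise, each breakpoint in $[a_k/2,a_k]$ contributes at least $a_k/4$ to $\phi(t,k)$. There are at least $a_k/(2w)$ such breakpoints, because the gaps in $[0,a_k]$ are at most $w$. Hence $\phi(t,k)\ge a_k^2/(8w)\ge M^2w/32$. This proves (6).

Now (4) and (5) give
$$\Phi'-\Phi=(y'-z^U)(A)-(y'-z^U)(S)\le-\sigma+(y-y')(S).$$
The push moves each coordinate by at most the width of its interval. By (6), $(y-y')(S)\le2\delta|S|+\gamma\Phi$. ∎

### 4.4 Splitting at a random time

> **Algorithm 2** ($\mathrm{Split}$, with $c=0$)
>
> 1. Start with the block $N$, the point $y=0$, and all labels $0$.
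> 2. For $\ell=0,\dots,h-1$, draw an independent $\tau\in\{0,1,\dots\}$ with $\Pr[\tau=t]=\frac1{T+1}\big(\frac T{T+1}\big)^t$. For all current blocks $U$ with $|U|\ge2$, in parallel:
>    - repeat $\tau$ times: find a heavy set by Lemma 4.2 and make a step;
>    - find a heavy set $S$ once more, and replace $U$ by $S$ and $U\setminus S$. Each inherits its labels and its own copy of $y$.
> 3. Let $v_i$ be the $i$th coordinate of the point of block $\{i\}$. Return a point $x'\in Q$ nearest to $v$ in the $\ell_1$-norm.

*Proof of Theorem 3.1.* Blocks at level $\ell$ have size at most $\lceil n/2^\ell\rceil$, so all final blocks are singletons. The expected number of rounds is $h(T+1)=O(h^2\lambda^2/\alpha^2)$.

*One block.* Condition on the state at the start of a level, and fix a block $U$ with $|U|\ge2$. Let $\Phi_t$ be its potential after $t$ steps, and let $\sigma_t$ be the excess of the heavy set found next. These sequences are bounded and do not depend on $\tau$. The geometric distribution satisfies
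$$(T+1)\,\mathbb E\Phi_\tau=\Phi_0+T\,\mathbb E\Phi_{\tau+1}.$$
Substituting Lemma 4.3 yields
$$(1-\gamma T)\,\mathbb E\Phi_\tau+T\,\mathbb E\sigma_\tau\le\Phi_0+T\delta|U|.$$
By Lemma 4.1, the split moves the target coordinates by $2\sigma_\tau$ in total. The total potential $\Phi^{\rm ch}$ of the two children is therefore at most $\Phi_\tau+2H\sigma_\tau\le\Phi_\tau+\frac T2\sigma_\tau$. Since $\sigma_\tau\ge0$ and $\gamma T\le1/(2h)$,
$$\mathbb E\big[\Phi^{\rm ch}+\tfrac T2\sigma_\tau\big]\le\big(1-\tfrac1{2h}\big)^{-1}\big(\Phi_0+T\delta|U|\big).\tag{7}$$

*All blocks.* Let $\Sigma_\ell$ be the total excess of the splits made before level $\ell$. Let $X_\ell$ be $\frac T2\Sigma_\ell$ plus the total potential at the start of level $\ell$. Summing (7) over the blocks, with singletons unchanged, gives
$$\mathbb EX_{\ell+1}\le\big(1-\tfrac1{2h}\big)^{-1}(\mathbb EX_\ell+T\delta n).$$
We have $X_0\le Hd$ and $(1-\frac1{2h})^{-h}\le2$. Thus $\mathbb EX_\ell\le2(Hd+\ell T\delta n)$ for $\ell\le h$, and so
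$$\mathbb E\Sigma_\ell\le\alpha d+4\ell\delta n.\tag{8}$$

*The output.* Consider the vector whose $i$th entry is $z^U_i$, where $U$ is the current block containing $i$. It starts at $z$. It ends at $v$, because the slice of a singleton block is a single point. By Lemma 4.1, $\|v-z\|_1\le2\Sigma_h$. Since $z\in Q$, we get $\|x'-z\|_1\le2\|v-z\|_1\le4\Sigma_h$, and (8) gives the error bound.

*Finding $z$.* Compute all targets from the leaves upward. Suppose that $U$ was split with excess $\sigma_U$. Combining the targets of its children gives a vector at distance $2\sigma_U$ from $z^U$. Its projection onto $Q_U$ is at distance at most $4\sigma_U$. Proposition 2.1 then finds $z^U$ with $O(|U|^2+|U|\sigma_U)$ evaluations. By (8), the expected total is
$$\sum_{\ell<h}O\big(2^{-\ell}n\,(n+\alpha d+(\ell+1)\delta n)\big)=O(n^2\delta+n\alpha d).\qquad∎$$

## 5 Real variables

The proof of Theorem 3.2 does not require the targets to be integral. It does not even require an objective function.

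Let $B$ be an integral base polyhedron. Suppose that at every real $x\in B$, some exchanges $(i,j)$ whose direction $e_j-e_i$ is feasible are declared improving. Define stationary points and heavy sets as before, with feasible directions in place of feasible unit moves.

**Proposition 5.1.** *Suppose that (E) holds for all $x,y\in B$, and that $B$ and its nonempty intersections with bounded boxes have stationary points. Suppose also that, at integer points, a heavy set of size $\lfloor|U|/2\rfloor$ can be found with $O(|U|)$ parallel queries. Then Theorem 3.2 holds for every integer $x^\circ\in B$, with $x^*$ the stationary point of $B$.*

*Proof.* Keep all iterates integral, and let the targets be the real stationary points, which are unique by (E). Lemma 4.1 uses only (E) and stationarity, and $\phi$ was analyzed for real arguments.

The intersection of $B$ with a box is again an integral base polyhedron. Hence an exchange direction at an integer point is feasible exactly when the unit move is, and (F2) extends to real points. Also, a nearest integer point to $v$ is a nearest real point, because $\|\cdot-v\|_1$ is linear on every unit cube. With these observations, the proofs of the error bound in Theorem 3.1 and of Theorem 3.2 are unchanged. ∎

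### 5.1 Minimization from function values

Let $\mathcal H=\{x\in\mathbb R^N:x(N)=0\}$. A convex function $f:\mathcal H\to\mathbb R$ is *M-convex* if, whenever $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies (1) with $e_i,e_j$ replaced by $te_i,te_j$, for all sufficiently small $t>0$ [MS04].

**Theorem 5.2.** *Let $f:\mathcal H\to\mathbb R$ be M-convex and $1$-Lipschitz in the $\ell_1$-norm. Let $B$ be the nonempty intersection of $\mathcal H$ with a box in $[-L,L]^N$, where $L\ge1$. For $\varepsilon\in(0,1)$, an expected $O(\log^4n\log(nL/\varepsilon))$ rounds of $O(n)$ exact evaluations find $x\in B$ with $f(x)\le\min_Bf+\varepsilon$, with probability at least $2/3$.*

*Proof.* Put $\mu=\varepsilon/(18nL^2)$. Draw $\zeta\in[0,1]^N$ and $\theta_1,\dots,\theta_{n-1}\in[0,\mu]$ uniformly and independently, and define
$$g(x)=f\Big(x+\sum_{j<n}\theta_j(e_j-e_n)\Big)+\mu\|x-\zeta\|_2^2.$$
Then $|g-f|\le\varepsilon/3$ on $B$. It therefore suffices to come within distance $\varepsilon/3$ of the minimizer of $g$ over $B$.

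Declare a feasible exchange improving if its directional derivative is negative. Since $g$ is M-convex, one of the two small moves in the exchange inequality does not increase $g$. Strict convexity makes that move improving, so (E) holds.

Let $p_j(y)=g'(y;e_j-e_n)$. Directional derivatives are subadditive, so $g'(y;e_j-e_i)\ge p_j(y)-p_i(y)$. The $\lfloor|U|/2\rfloor$ elements of $U$ with the largest $p_j(y)$ thus form a heavy set.

Scale all coordinates by $K=\lceil108\kappa/\varepsilon\rceil$ and apply Proposition 5.1. Then $J=O(\log(nL/\varepsilon))$ iterations reach distance $36\kappa/K\le\varepsilon/3$ with probability at least $3/4$.

It remains to obtain the order of the $p_j(y)$ from function values. Let $\tilde p_j(y)=\big(g(y+t(e_j-e_n))-g(y)\big)/t$. By convexity,
$$0\le\tilde p_j(y)-p_j(y)\le p_j\big(y+t(e_j-e_n)\big)-p_j(y).$$
The contribution of $f$ to $p_j(y)$ is monotone in $\theta_j$ and lies in $[-2,2]$. For fixed $y$, the right side therefore has mean at most $4t/\mu+4\mu t\le8t/\mu$. It exceeds $\sqrt t$ with probability at most $8\sqrt t/\mu$. By the randomness of $\zeta$, we also have $\Pr[|p_i(y)-p_j(y)|\le\sqrt t]\le\sqrt t/\mu$ for $i\ne j$.

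Take a union bound over all indices and the at most $(2KL+1)^n$ points of $B\cap\frac1K\mathbb Z^N$. For a suitable $t$ with $\log(1/t)=O(n\log(nL/\varepsilon))$, the orders of $\tilde p$ and $p$ agree at all these points with probability at least $11/12$. ∎

### 5.2 Linear systems in inverse M-matrices

A nonsingular matrix $W\ge0$ is an *inverse M-matrix* if the off-diagonal entries of $W^{-1}$ are nonpositive. An example is the fundamental matrix of an absorbing Markov chain, which need not be reversible. Let $u=W\mathbf 1$ and $v=W^\top\mathbf 1$, both positive, and let $\|\xi\|_v=\sum_iv_i|\xi_i|$. Note that $\|W\xi\|_1\le\|\xi\|_v$.

**Theorem 5.3.** *Given an inverse M-matrix $W$ of order $n-1$, vectors $b$ and $\hat\xi$, and numbers $\varepsilon>0$ and $\eta\ge\|\hat\xi-W^{-1}b\|_v$, we can find $\xi$ with $\|\xi-W^{-1}b\|_v\le\varepsilon$ with probability at least $3/4$. The expected number of arithmetic operations, including rounding, is $O(n^2\log^4n\log(2+\eta/\varepsilon))$.*

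*Proof.* Identify $\xi$ with $x\in\mathcal H$ by $x_i=v_i\xi_i$ for $i<n$. Put $F_i(x)=(W\xi-b)_i/u_i$ for $i<n$, and $F_n(x)=0$. Declare $(i,j)$ improving at $x$ if $F_j(x)<F_i(x)$.

The solution of the system is stationary in $\mathcal H$. Every nonempty compact convex subset of $\mathcal H$ contains a point $z$ with $\langle F(z),x-z\rangle\ge0$ for all its points $x$ [HS66], and such a point is stationary. The $\lfloor|U|/2\rfloor$ elements with the largest $F_i(y)$ form a heavy set.

To verify (E), let $q=F(x)-F(y)$. For distinct $i,j<n$, put
$$w_{ij}=-v_i(W^{-1})_{ij}u_j\ge0,\qquad w_{in}=v_i>0,\qquad w_{nj}=u_j>0.$$
From $W^{-1}u=\mathbf 1$ and $v^\top W^{-1}=\mathbf 1^\top$ we obtain
$$x_i-y_i=\sum_{j\ne i}w_{ij}(q_i-q_j)\qquad(i\in N).$$
If $x_i>y_i$, then $q_i>\min q$. Choose $j$ minimizing $q_j$, taking $j=n$ if possible. Then $x_j<y_j$, because $w_{ni}>0$ when $j=n$, and because $w_{jn}>0$ otherwise. The inequality $q_j<q_i$ reads $F_j(x)-F_i(x)<F_j(y)-F_i(y)$. So $(i,j)$ is improving at $x$, or $(j,i)$ is improving at $y$.

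Translate the prediction to the origin, scale by $36\kappa/\varepsilon$, and apply Proposition 5.1 with $J=\lceil\log_2(1+72\eta/\varepsilon)\rceil$. Each value $F_i(y)$ takes $O(n)$ operations, so a round takes $O(n^2)$, including the domain operations of Appendix A. ∎

## 6 Lower bounds

**Theorem 6.1.** *Consider a possibly randomized algorithm that knows $\operatorname{dom}f$ and always returns a minimizer of an M-convex function $f$ of integer variables.*

1. *It makes at least $\lfloor n/2\rfloor^2$ evaluations on some instance with $\eta=0$.*
2. *If it accesses $f$ only by comparing values, it makes $\Omega(n^2+n\log\eta)$ expected comparisons on some instance with error at most $\eta$.*

*Proof.* For the first claim, assume $n=2m$, fixing one coordinate if $n$ is odd. Take the domain $\{x\in\{0,1\}^N:x(N)=m\}$, the prediction $\hat x=e_1+\dots+e_m$, and $f_0(x)=\|x-\hat x\|_1/4$. This function is linear on the domain, and $\hat x$ is its unique minimizer. Suppose that some run of positive probability returns $\hat x$ after evaluating fewer than $m^2$ points.

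Let $X$ be an $m\times m$ matrix of indeterminates. Let $\Delta(x)\ne0$ be the minor of $[I\mid X]$ on the columns selected by $x$. The minors of the evaluated points generate a field $\mathbb F$ of transcendence degree less than $m^2$ over $\mathbb Q$. Hence a nonempty set of entries of $X$ forms a transcendence basis of $\mathbb Q(X)$ over $\mathbb F$. Choose one of them, $\xi$, and adjoin the others to $\mathbb F$ to obtain $\mathbb F'$.

The valuation $-\deg_\xi$ of $\mathbb F'(\xi)$ extends to a real-valued valuation $\nu$ of the finite extension $\mathbb Q(X)$ [EP05, Chapter 3]. By the Grassmann–Plücker identity, $x\mapsto\nu(\Delta(x))$ satisfies (1) [DW92]. Thus $f=f_0+\nu\circ\Delta$ is M-convex and has the same domain. It agrees with $f_0$ at $\hat x$ and at all evaluated points. However, the neighbor $x$ of $\hat x$ with $\Delta(x)=\pm\xi$ has $f(x)=-1/2<f(\hat x)$. The same run is therefore wrong on $f$.

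The second claim adds the usual counting argument (compare [Hoc94]). On $\mathcal H\cap\mathbb Z^N$, take $\hat x=0$ and $f(x)=\|x-z\|_1$, where $z\in\mathcal H$ and $z_1,\dots,z_{n-1}\in\{0,\dots,\lfloor\eta/(2n)\rfloor\}$. These instances have error at most $\eta$ and distinct minimizers. For any fixed random bits, the algorithm is a ternary decision tree, whose average depth over them is at least $(n-1)\log_3(\eta/(2n))$. Combining this with the first claim proves the bound. ∎

## 7 Conclusion and limitations

We have shown that a bit of prediction error costs nearly linearly many evaluations for every M-convex function. Only the exact identification of an integer minimizer incurs a quadratic cost. This determines the zero-error comparison complexity up to a factor $\log^4n$ for all $\eta$, and up to a constant factor when $\eta\le2^{n/\log^4n}$.

Our algorithms need a description of the domain, and we have not proved the same bounds when it must be discovered through evaluations. They are randomized, and their constants are too large to suggest a practical advantage. Section 5 assumes exact arithmetic. Finally, Theorem 6.1 does not cover algorithms that may err. Whether these can find an exact minimizer with nearly linearly many evaluations at integer points is not settled here.

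## References

[BJL+19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[CL21] X. Chen and M. Li. M♮-convexity and its applications in operations. *Oper. Res.*, 69, 2021.

[DIL+21] M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Faster matchings via learned duals. *NeurIPS*, 2021.

[DW92] A. W. M. Dress and W. Wenzel. Valuated matroids. *Adv. Math.*, 93, 1992.

[EP05] A. J. Engler and A. Prestel. *Valued Fields*. Springer, 2005.

[Fuj05] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, 2nd edition, 2005.

[GHS20] U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

[GT88] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *J. ACM*, 35, 1988.

[Gro91] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European J. Oper. Res.*, 54, 1991.

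[HS66] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.*, 115, 1966.

[Hoc94] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.*, 19, 1994.

[JSS18] A. Jambulapati, K. Shiragur, and A. Sidford. Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices. arXiv:1812.06295, 2018.

[Ker26] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[LSV18] Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[MS21] N. Minamikawa and A. Shioura. Time bounds of basic steepest descent algorithms for M-convex function minimization and related problems. *J. Oper. Res. Soc. Japan*, 64, 2021.

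[Mur03] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[MS03] K. Murota and A. Shioura. Quasi M-convex and L-convex functions: Quasiconvexity in discrete optimization. *Discrete Appl. Math.*, 131, 2003.

[MS04] K. Murota and A. Shioura. Fundamental properties of M-convex and L-convex functions in continuous variables. *IEICE Trans. Fundamentals*, E87-A, 2004.

[OS23] T. Oki and S. Sakaue. Faster discrete convex function minimization with predictions: The M-convex case. arXiv:2306.05865, 2023.

[OSh25] T. Oki and A. Shioura. Steepest descent algorithm for M-convex function minimization using long step length. arXiv:2503.01110, 2025.

[SO22] S. Sakaue and T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. *NeurIPS*, 2022.

[Shi98] A. Shioura. Minimization of an M-convex function. *Discrete Appl. Math.*, 84, 1998.

[Shi04] A. Shioura. Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem. *Discrete Appl. Math.*, 134, 2004.

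[Tam05] A. Tamura. Coordinatewise domain scaling algorithm for M-convex function minimization. *Math. Program.*, 102, 2005.

[ZZQL26] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Missing details on running time

Let $\mathsf{EO}$ be the time to evaluate $f$ and to compare two points under the tie-breaking rule. Let $\mathsf{SFM}\ge n$ be the time to find the minimal minimizer of $\rho$ plus an integer modular function. A constraint $j\in X$ can be imposed by a large modular term. Computing $x^\circ$ takes $O(n\,\mathsf{SFM})$ time [OS23, Appendix A.1].

The exchange $(i,j)$ is feasible in $\operatorname{dom}f$ at $y$ exactly when $i$ belongs to the minimal minimizer of $\rho-y$ among sets containing $j$. Hence $|U|$ calls give the digraph needed for Lemma 4.2 or for relabeling. Box bounds are checked directly.

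Every push and every projection in Section 4 minimizes a separable convex function with at most two linear pieces per coordinate, over the intersection of $\operatorname{dom}f$ with a bounded box. The polymatroid greedy algorithm solves this problem [Fuj05, Gro91]. It starts from the lower bounds and scans the pieces by increasing slope. It raises the corresponding coordinate as far as the piece and the inequalities $x(X)\le\rho(X)$ allow, using one call per piece.

A round therefore takes $O(n(\mathsf{EO}+\mathsf{SFM}))$ time. In the proof of Theorem 3.3, abort according to elapsed time, and choose $J_0$ to balance the time bounds of the two stages. The expected running time is then
$$O\big(n^2\,\mathsf{EO}+n\log^4n\,(\log^2n+\log\eta)(\mathsf{EO}+\mathsf{SFM})\big).$$

If the domain is defined by a box and a sum constraint, $(i,j)$ is feasible exactly when $i$ is above its lower bound and $j$ is below its upper bound. All domain operations on a block then take $O(|U|)$ time, and the total is $O\big((n^2+n\log^4n\log\eta)\,\mathsf{EO}\big)$.
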